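# Reverse Playouts against Budgeted Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a simpler proof of the theorem of Abernethy and Warmuth that random playouts yield the minimax strategy against a budgeted adversary. The idea is to grow the playout backwards: insert random outcomes directly after the current history until the budget is broken. The optimal weight on action $i$ is the probability that $i$ is inserted last. Given this identity, the theorem takes one telescoping sum and one average. The proof covers every monotonic cost function, closes a termination gap in the original lower bound, and samples the optimal action exactly from a single playout.

## 1 Introduction

Why should random play tell us how to face a worst-case opponent? Abernethy and Warmuth [2] considered repeated games that stop once the adversary has overspent a budget. For diagonal loss matrices, their main theorem identifies the value of the game with a scaled expected length $\Phi$ of random play, and the optimal weights with scaled differences of $\Phi$.

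Their argument is the only proof of the general theorem that we know. It checks that the weights are nonnegative, derives a recurrence for $\Phi$, and uses the recurrence to check that the weights sum to one. It then telescopes the loss and builds an adversary tailored to each competing strategy. We keep the telescoping sum and replace the other steps by two observations.

**The weights are the law of one random outcome.** We describe a sampler and compute its output probabilities, which turn out to be the weights. No recurrence or separate check of signs and normalization is needed. The closest earlier result is due to Abernethy, Warmuth and Yellin [1]: in the Hedge game, an expert's optimal weight is its probability of being the last survivor of a random walk. That forward description fails when the cost depends on the order of the outcomes (Section 6). Our contribution is to show that it holds for every monotonic cost once the playout is reversed. Reversing independent draws to obtain a monotone process is a known device, used in coupling from the past by Propp and Wilson [6].

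**One random adversary handles every strategy.** Against suitable independent outcomes, all strategies have the same expected loss. This averaging argument goes back to Cover [3]; see Rakhlin and Sridharan [7] for an exposition. Such adversaries appear for related games in [1, 5], and Gravin, Peres and Sivan [4] call them *balanced*. Here the random adversary has the further advantage that it finishes the game, which the tailored adversary of [2] may fail to do (Section 5).

The proof is in Section 4 and uses no result from these papers.

## 2 Preliminaries

**Notation:** Let $[n]=\{1,\dots,n\}$, let $[n]^*$ be the finite sequences over $[n]$, and let $\Delta_n$ be the distributions on $[n]$. The empty sequence is $\emptyset$, juxtaposition is concatenation, and $\rho_t$ consists of the first $t$ terms of $\rho$.

### 2.1 The Setting: Budgeted Adversary Games

Fix a loss matrix $M=\mathrm{diag}(c_1,\dots,c_n)$ with all $c_i>0$, a budget $k$, and a function $\mathrm{cost}:[n]^*\to\mathbb R_+$. The cost is *monotonic*: $\mathrm{cost}(\rho\sigma)\le\mathrm{cost}(\rho i\sigma)$ for all sequences $\rho,\sigma$ and all $i\in[n]$. Call $\rho$ *live* if $\mathrm{cost}(\rho)\le k$ and *dead* otherwise. We use monotonicity only in the following form:

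> Inserting an outcome anywhere in a dead sequence leaves it dead.

We take $\emptyset$ to be live, since otherwise no round is played.

A *strategy* $\mathbf v$ assigns a distribution $\mathbf v(\rho)\in\Delta_n$ to each live history $\rho$. At that history Nature picks an outcome $i$, the player loses $\mathbf v(\rho)^\top M\mathbf e_i=c_iv_i(\rho)$, and the history becomes $\rho i$. The game stops at the first dead history, which we call a *complete play*. The loss along $\rho=i_1\dots i_T$ and the value of the game are

$$
\mathrm{Loss}(\mathbf v,\rho):=\sum_{t=1}^T c_{i_t}v_{i_t}(\rho_{t-1}),
\qquad
\mathrm{MinimaxLoss}(M,\mathrm{cost},k):=\inf_{\mathbf v}\ \sup_{\rho\text{ complete}}\mathrm{Loss}(\mathbf v,\rho).
$$

## 3 The Algorithm

Put $h:=(\sum_j 1/c_j)^{-1}$ and $q_i:=h/c_i$, so that $\mathbf q\in\Delta_n$. Let $x_1,x_2,\dots$ be independent draws from $\mathbf q$. Write $\sigma_t:=x_1\dots x_t$ for the first $t$ draws and $\bar\sigma_t:=x_t\dots x_1$ for their reversal. The potential of [2] is

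$$
\Phi(\rho):=h\sum_{t\ge0}\Pr[\rho\sigma_t\text{ is live}], \tag{1}
$$

which vanishes on dead sequences. As in [2], we assume that it is finite. Section 4.1 shows that this holds whenever the game can end at all. The strategy to be proved optimal, Algorithm 2 of [2], is

$$
w_i(\rho):=\frac{\Phi(\rho)-\Phi(\rho i)}{c_i}. \tag{2}
$$

We analyze it through the following sampler.

---

**Algorithm 1** Reverse playout

Input: a live history $\rho$

Form: the sequences $\rho x_1,\ \ \rho x_2x_1,\ \ \rho x_3x_2x_1,\ \dots$ until one is dead

Return: the outcome drawn last

---

## 4 Minimax Optimality

We first identify the output of the sampler and then prove the theorem.

**Lemma 4.1.** *For every live $\rho$, Algorithm 1 halts almost surely and returns $i$ with probability $w_i(\rho)$. In particular, $\mathbf w(\rho)\in\Delta_n$.*

*Proof.* Since $\bar\sigma_t$ and $\sigma_t$ have the same law, we may use $\bar\sigma_t$ in (1). Each sequence formed by the algorithm comes from the previous one by an insertion, so draw $t+1$ is made exactly when $\rho\bar\sigma_t$ is live. The probability of this tends to $0$ because (1) converges, so the algorithm halts almost surely.

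It returns $i$ at draw $t+1$ exactly when $\rho\bar\sigma_t$ is live, $\rho i\bar\sigma_t$ is dead, and $x_{t+1}=i$. As $x_{t+1}$ is independent of $\bar\sigma_t$,

$$
\begin{aligned}
\Pr[\text{return } i]
&=q_i\sum_{t\ge0}\Pr[\rho\bar\sigma_t\text{ is live and }\rho i\bar\sigma_t\text{ is dead}]\\
&=\frac h{c_i}\sum_{t\ge0}\Big(\Pr[\rho\bar\sigma_t\text{ is live}]-\Pr[\rho i\bar\sigma_t\text{ is live}]\Big)
=w_i(\rho).
\end{aligned}
$$

The second equality holds because $\rho i\bar\sigma_t$ can be live only if $\rho\bar\sigma_t$ is. $\square$

**Theorem 4.1** (Abernethy and Warmuth [2, Theorem 4.1]). *The strategy $\mathbf w$ is minimax optimal, and $\mathrm{MinimaxLoss}(M,\mathrm{cost},k)=\Phi(\emptyset)$.*

*Proof.* By Lemma 4.1, $\mathbf w$ is a strategy. By (2), its loss in each round is the drop in $\Phi$. Since $\Phi$ ends at $0$, it loses exactly $\Phi(\emptyset)$ on every complete play.

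Now let Nature play $x_1,x_2,\dots$ against any strategy $\mathbf v$. Round $t+1$ takes place exactly when $\sigma_t$ is live, so the game ends almost surely, again because (1) converges. Given a live $\sigma_t$, the expected loss in that round is $\sum_i q_ic_iv_i(\sigma_t)=h$. Summing these nonnegative losses, the expected total is

$$
h\sum_{t\ge0}\Pr[\sigma_t\text{ is live}]=\Phi(\emptyset).
$$

Hence $\mathbf v$ loses at least $\Phi(\emptyset)$ on some complete play. $\square$

### 4.1 Extensions

The proof is now complete. We record four by-products.

First, the finiteness assumption is automatic if some sequence $j_1\dots j_m$ is dead. Wait for a draw equal to $j_1$, then for a later one equal to $j_2$, and so on. This takes $\sum_r 1/q_{j_r}$ draws on average. At that point $\rho\sigma_t$ contains $j_1\dots j_m$ as a subsequence and is dead. Since $\Phi(\rho)/h$ is the expected number of draws until death, $\Phi(\rho)\le\sum_r c_{j_r}$.

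Second, $\mathbf w$ is the only minimax strategy. Suppose that $\mathbf v$ is minimax. Its loss never exceeds $\Phi(\emptyset)$ and has mean $\Phi(\emptyset)$ under random play. Every complete play has positive probability, so the loss is always $\Phi(\emptyset)$. Now condition on the random play beginning with $\rho$, where $\rho$ is live or complete. The averaging argument gives expected remaining loss $\Phi(\rho)$, so

$$
\mathrm{Loss}(\mathbf v,\rho)=\Phi(\emptyset)-\Phi(\rho).
$$

Comparing this identity at a live $\rho$ and at $\rho i$ gives $v_i(\rho)=w_i(\rho)$.

Third, the proof covers the versions with general stopping criteria and with gains that are sketched in [2]. It uses only the division into live and dead sequences, so any monotonic stopping criterion will do. The average also yields a complete play with total *at most* $\Phi(\emptyset)$. Thus $\mathbf w$ is optimal for a player maximizing the worst-case gain over complete plays.

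Fourth, the proof fits the reduction in [2] for invertible $M$ with $M^{-1}$ entrywise nonnegative. Define $c_i>0$ by $1/c_i=(M^{-1}\mathbf 1)_i$, and put $D=\mathrm{diag}(c_1,\dots,c_n)$. The rows of $N=DM^{-1}$ are distributions, so $N^\top\mathbf w(\rho)$ is a distribution. Since $NM=D$, this strategy loses $\Phi(\emptyset)$ on every complete play. Conversely, $M\mathbf q=h\mathbf 1$, so random play still costs every strategy $h$ per round in expectation. Losses may now be negative, but we can sum their expectations because they are bounded and the game has finite expected length.

## 5 The Hedge Setting

In the Hedge game, $\mathrm{cost}(\rho)=\min_i s_i$, where $s_i$ counts the occurrences of $i$ in $\rho$. The cost ignores order, so the reversal has no effect, and Algorithm 1 returns the last expert to exceed the budget. This recovers the rule of [1].

This game also shows why the original lower bound needs an additional argument. Against a strategy $\mathbf v$, the adversary of [2] keeps choosing an outcome $i$ with $v_i(\rho)\ge w_i(\rho)$ until the budget is exceeded. That moment need not come.

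Take $n=2$, $c_1=c_2=1$ and $k=0$, so the game ends once both outcomes have appeared. Write $1^t$ for a run of $t\ge1$ ones. Then $\Phi(\emptyset)=3/2$ and $\Phi(1^t)=1$, which gives $\mathbf w(\emptyset)=(\tfrac12,\tfrac12)$ and $\mathbf w(1^t)=(0,1)$. Consider any strategy with

$$
\mathbf v(\emptyset)=(\tfrac23,\tfrac13),\qquad \mathbf v(1^t)=(4^{-t},\,1-4^{-t}).
$$

In every round the only outcome with $v_i\ge w_i$ is $i=1$. The adversary therefore never finishes, and it inflicts a total loss of only $\tfrac23+\sum_{t\ge1}4^{-t}=1<\tfrac32$. The statement of the theorem is unaffected, as Section 4 shows.

## 6 Order-Dependent Budgets

Some budgets depend on the order of the outcomes, as in the application of [2] to Metrical Task Systems. For these the reversal matters. Let $n=2$, and call a sequence dead if it contains a $1$ followed at some later position by a $2$. Then $\Phi(\emptyset)=\Phi(2)=c_1+c_2$ and $\Phi(1)=c_2$, so $\mathbf w(\emptyset)=(1,0)$. A forward playout from $\emptyset$ always ends by drawing $2$, which is the wrong action. A reverse playout always ends by drawing $1$.

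For any monotonic budget, the player can run Algorithm 1 once per round with fresh draws and put all weight on its output. By Lemma 4.1, the expected loss on every fixed complete play is exactly $\Phi(\emptyset)$. A round at history $\rho$ uses $\Phi(\rho)/h$ draws and cost evaluations on average. The implementation in [2] instead estimates $n+1$ values of $\Phi$ from repeated playouts.

## 7 Open problem

Our proof does not address the question, posed in [2], of solving budgeted games efficiently for arbitrary loss matrices. It does suggest a narrower one: **for which matrices, beyond the inverse-nonnegative ones, can a minimax action be sampled from a single playout?**
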